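\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb Z}
\newcommand{\A}{\mathcal A}
\newcommand{\W}{\mathcal W}
\newcommand{\bG}{\bar G}
\newcommand{\bZ}{\bar Z}
\newcommand{\sP}{\mathsf P}
\newcommand{\sF}{\mathsf F}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}

\begin{document}

\title{Relative entropy via most frequent pair substitutions\\
for reference sources of bounded distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Benedetto, Caglioti, Cristadoro and Degli Esposti stated that the cross
entropy $h(\mu\|\nu)$ is the limit of rescaled 1-conditional cross entropies
along recursive pair substitutions, whenever the mean length of the symbols
diverges under $\nu$. We show that this condition is not sufficient, even for
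Markov chains of order two with positive transition probabilities. For $\nu$
of bounded distortion, and $\mu$ ergodic, non-periodic and with marginals
dominated by those of $\nu$, we bound the error by a constant divided by the
mean length under $\mu$. We then prove that this length diverges if the most
frequent pair of $\nu$ is substituted at each step. For these sources and this
strategy the formula thus needs no divergence hypothesis, and if $\mu$ is also
hidden Markov the error after $N$ steps is $O((\log N)^{-1/4})$. The
divergence under $\mu$, left open by those authors, is also proved for
arbitrary ergodic $\nu$ when $\mu$ has positive entropy and finite relative
entropy. It can fail at zero entropy.
\end{abstract}

\section{Introduction}\label{sec:intro}

The cross entropy $h(\mu\|\nu)$ is the cost per character of coding a source
$\mu$ with a code designed for another source $\nu$. Its excess over the
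entropy of $\mu$ is the Kullback-Leibler (KL) divergence, or relative entropy.
Both quantities are used to compare symbolic sequences, and compression
algorithms give ways to compute them when the memory of the sources is
unknown.

In \cite{zm} Ziv and Merhav obtained the divergence between two Markov sources
by parsing a sample of one against a sample of the other. Their theorem is
extended to a class of decoupled measures in \cite{bgpr}, and a modified
estimator is shown to work for a class of hidden Markov processes in
\cite{bgpr2}. For the related method of waiting times see \cite{cdjr}.

A different approach is the non-sequential recursive pair substitution (NSRPS)
studied in \cite{G}, which repeatedly replaces a pair of adjacent symbols with
a new symbol. In \cite{bcg} it is proved that, if the mean length $\bZ_N$ of
the symbols diverges, the entropy of an ergodic source can be read from the
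two-symbol statistics of the transformed sources. It is also proved there that
$\bZ_N$ diverges for the \emph{standard strategy}, which always replaces a
most frequent pair. This strategy is now widely used under the name of
byte-pair encoding. Unigram models on tokenized Markov sources are analyzed in
\cite{rjr}, and an approximate renormalization analysis of the strategy is
given in \cite{ac}. In these results the symbols are built and evaluated on
the same source.

Two sources are considered in \cite{bccd}, the work closest to ours. Its main
theorem states that
\begin{equation}\label{formula}
h(\mu\|\nu)=\lim_{N\to\infty}\frac{h_1(\mu_N\|\nu_N)}{\bZ_N^\mu}
\end{equation}
whenever $\bZ_N^\nu\to\infty$. Here $\mu_N,\nu_N$ are the sources after the
same $N$ substitutions and $h_1$ is the 1-conditional cross entropy. The
authors leave two questions open. Does the standard strategy for $\nu$ make
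$\bZ_N^\mu$ diverge when the relative entropy is finite, as their experiments
suggest? Can other strategies make $\bZ_N^\nu$ diverge while $\bZ_N^\mu$ stays
bounded?

Here we answer both questions, and use the answers to correct and strengthen
that theorem. The second answer is yes, and the construction gives a
counterexample to the theorem as stated. The factor that matters is
$\bZ_N^\mu$. Suppose that $\nu$ has \emph{bounded distortion}, as do Markov
chains of any order with positive transition probabilities and many sources of
infinite memory. Suppose also that $\mu$ is ergodic and non-periodic, with
marginals dominated by those of $\nu$. Then the error in \eqref{formula} is
$O(1/\bZ_N^\mu)$, uniformly over all choices of the pairs.

Most of the work goes into the first question. We prove that the answer is yes
for arbitrary ergodic sources with $h(\mu)>0$, and that it can be no if
$h(\mu)=0$. We deduce our main result, Theorem \ref{main}: for sources as in
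the previous paragraph, the standard strategy for $\nu$ always yields the
cross entropy and the KL divergence. If $\mu$ is moreover hidden Markov, the
error in \eqref{formula} is $O((\log N)^{-1/4})$.

Sections \ref{sec:notations} and \ref{sec:nsrps} fix the notation and describe
the substitutions. Section \ref{sec:scaling} contains the error bound and two
counterexamples, section \ref{sec:growth} the divergence of $\bZ_N^\mu$, and
section \ref{sec:convergence} the main result.

\section{Definitions and notations}\label{sec:notations}

Let $\A$ be a finite alphabet. A \emph{source} is a stationary ergodic measure
on $\A^\Z$. Except for one measure in Example 3, all sources are assumed to be
\emph{non-periodic}, that is, not carried by a finite orbit. They then give
full measure to the set $X$ of sequences whose past is not eventually
periodic. Logarithms are natural.

We write $|w|$ for the length of a word, $\mu(w)$ for its probability, and
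$x_i^j=x_i\dots x_j$. The integer $i$ also labels the point between the
letters $x_i$ and $x_{i+1}$. Thus an interval $I=[i,j]$ has length $|I|=j-i$
and carries the word $x_I=x_{i+1}^j$. We say that $\mu$ is \emph{dominated} by
$\nu$ if $\mu(w)>0$ implies $\nu(w)>0$ for every word $w$.

Besides the entropy $h(\mu)$, we use the following quantities.
\begin{description}
\item[\it 1-conditional cross entropy]
$$h_1(\mu\|\nu)=-\sum_{a,b\in\A}\mu(ab)\log\nu(b|a),
\qquad h_1(\mu)=h_1(\mu\|\mu).$$
\item[\it cross entropy]
$$h(\mu\|\nu)=\lim_{n\to\infty}-\frac1n E_\mu\log\nu(x_1^n).$$
\item[\it relative entropy and its 1-conditional version]
$$d(\mu\|\nu)=h(\mu\|\nu)-h(\mu),\qquad
d_1(\mu\|\nu)=h_1(\mu\|\nu)-h_1(\mu)\ge0.$$
\end{description}
In \cite{bccd} the cross entropy is the limit of the $n$-conditional cross
entropies. Ours is their Ces\`aro limit, so the two agree whenever the former
exists.

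For a non-empty word $w$, let $\Delta(w)\in[0,\infty]$ be the least constant
such that
\begin{equation}\label{cross}
\nu(ywz)\,\nu(y'wz')\le e^{\Delta(w)}\,\nu(ywz')\,\nu(y'wz)
\end{equation}
for all finite, possibly empty, words $y,y',z,z'$. This is a projective
diameter in the sense of Birkhoff \cite{birk}. We say that $\nu$ has
\emph{bounded distortion} if $\Delta:=\sup_w\Delta(w)<\infty$.

A sufficient condition is that $\nu(vw)/(\nu(v)\nu(w))$ stay between $K^{-1}$
and $K$ whenever $v$, $w$ and the pair of letters at their junction have
positive probability. Indeed, $\nu(ywz)$ is then within a factor $K^2$ of a
function of $(y,w)$ times a function of $(w,z)$, so $\Delta\le8\log K$. This
covers:
\begin{itemize}
\item Markov chains of any order $r$ whose support is defined by constraints
on adjacent letters, in particular those with positive transition
probabilities (here $\Delta(w)=0$ for $|w|\ge r$);
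\item functions of finite Markov chains with a positive transition matrix;
\item Gibbs measures of H\"older potentials on mixing one-step subshifts of
finite type \cite{bowen}.
\end{itemize}

Let $\nu$ have bounded distortion. By a monotone class argument in each of the
four variables, \eqref{cross} remains true when $y,y'$ are replaced by
measurable sets of pasts and $z,z'$ by measurable sets of futures. If $a$ is
the last letter of $v$ and $\nu(v)>0$, then \eqref{cross} shows that
$\nu(vw)/\nu(v)$ is within a factor $e^\Delta$ of $\nu(aw)/\nu(a)$. Hence, for
some $\kappa\ge1$,
\begin{equation}\label{lower}
\nu(w)\ge e^{-\kappa|w|}
\quad\text{if all letters and adjacent pairs in $w$ have positive probability.}
\end{equation}
It also follows that $\nu(vw)\le K\nu(v)\nu(w)$ for some $K$. So, if $\mu$ is
dominated by $\nu$, Kingman's subadditive ergodic theorem \cite{king} shows
that $h(\mu\|\nu)$ exists, is finite, and satisfies
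\begin{equation}\label{smb}
-\frac1n\log\nu(x_1^n)\to h(\mu\|\nu)\qquad\mu\text{-a.s.}
\end{equation}

\section{Recursive pair substitutions and their cuts}\label{sec:nsrps}

Put $\A_0=\A$. At step $t\ge1$ we choose $a_t,b_t\in\A_{t-1}$, take a new
symbol $\alpha_t$, and set $\A_t=\A_{t-1}\cup\{\alpha_t\}$. The map $G_t$
scans a sequence from left to right and replaces occurrences of $a_tb_t$ with
$\alpha_t$. We write $\bG_t=G_t\circ\dots\circ G_1$. These maps are well
defined on $X$, where every run of equal symbols has a left end.

Each symbol spells a word over $\A$, so $\bG_tx$ is a parsing of $x$. Its
pieces are the \emph{tokens} at time $t$, and their endpoints form the set
$C_t(x)\subset\Z$ of \emph{cuts}. The sets $C_t(x)$ decrease with $t$ and move
with the shift.

For finite words, parts (a) and (b) of the next lemma are known: see
\cite[Lemma 2 and Corollary 2]{bm}, and also \cite[Theorem 2.1]{bcg} and
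\cite{vieira}. Below, $y$ is finite, or left-infinite and not eventually
periodic, and $z$ is finite or right-infinite.

\begin{lem}[Splitting, gluing and locality]\label{split}\hfill
\begin{enumerate}[(a)]
\item If the junction of $yz$ is a cut at time $t$, then
$\bG_s(yz)=\bG_s(y)\bG_s(z)$ for all $s\le t$.
\item Let $w$ be a non-empty word. At time $t$, both ends of $w$ are cuts of
$ywz$ if and only if its left end is a cut of $yw$ and its right end is a cut
of $wz$.
\item Given $x\in X$, a time $t$ and a finite interval $I$, there is a finite
interval $I'\supset I$ such that every finite word or element of $X$ that
agrees with $x$ on $I'$ has the same cuts as $x$ in $I$ at time $t$.
\end{enumerate}
\end{lem}

{\it Proof.} Step $s$ erases a cut exactly when the cut is followed by $b_s$
and preceded by $a_s$, with one further requirement if $a_s=b_s$: the number
of consecutive symbols $a_s$ just before it must be odd. Hence $G_s$ acts
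separately on the two sides of a cut that survives, and (a) follows by
induction. The rule involves finitely many tokens, which gives (c).

In (b), necessity follows from (a). For sufficiency, suppose inductively that
both ends of $w$ are cuts of $ywz$ at time $s-1<t$. The fate of the left end
depends only on $\bG_{s-1}y$ and on the first token of $\bG_{s-1}w$, so it
survives as it does in $yw$. Then $G_s$ acts separately on $\bG_{s-1}(wz)$,
and the right end survives too. $\Box$

\vskip3pt
By (a), if both ends of $I$ are in $C_t(x)$, then at every time $s\le t$ the
parsing of $x$ on $I$ is $\bG_s(x_I)$. In particular, two different symbols
that occur as tokens spell different words. We identify such symbols with
their words.

For a source $\mu$ define
$$
f_t^\mu(w)=\mu\big(x_1^{|w|}=w,\ \ 0,|w|\in C_t(x)\big),\qquad
\bZ_t^\mu=\frac1{\mu(0\in C_t)}.
$$
The \emph{expanding factor} $\bZ_t^\mu$ is the mean length of a token, and is
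non-decreasing in $t$. The transformed source $\mu_t$ is the law of the
sequence of tokens, given that $0\in C_t$. Thus
$\mu_t(\bG_tw)=\bZ_t^\mu f_t^\mu(w)$, and strings not of the form $\bG_tw$
have probability zero. By the ergodic theorem these definitions agree with
those given through frequencies in \cite{bcg,bccd}. Note that
\begin{equation}\label{h1f}
\frac{h_1(\mu_N\|\nu_N)}{\bZ_N^\mu}
=\sum_{u,v}f_N^\mu(uv)\log\frac{f_N^\nu(u)}{f_N^\nu(uv)},
\end{equation}
where the sum runs over the pairs of tokens with $\mu_N(uv)>0$, and every term
is non-negative.

If $\bZ_t^\mu$ is bounded, then $C_\infty=\bigcap_tC_t$ has positive density
$\mu$-a.s.\ and defines a \emph{limit parsing} into finite words. The
following remark will be used in the examples.
\begin{itemize}
\item[($*$)] Let $w$ be a pair of the limit parsing with frequency $\phi>0$
per letter. For large $t$, $w$ is a pair of tokens with $f_t^\mu(w)\ge\phi$.
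Substituting a pair at least as frequent lowers the density of cuts by at
least $\phi/2$, so this can happen only finitely many times.
\end{itemize}

We shall need one result on a single source.

\begin{theo}[Entropy via NSRPS, {\cite[Theorem 4.2]{bcg}}]\label{bcgth}
If $\bZ_N^\mu\to\infty$, then $h_1(\mu_N)/\bZ_N^\mu\to h(\mu)$.
\end{theo}

Our argument for two sources has two steps. First, gluing along a token shows
that $\nu_N$ differs from a 1-Markov source by a bounded amount per token.
Since the tokens are sampled from $\mu$, the error per letter is of order
$1/\bZ_N^\mu$. Second, we show that a strategy which sees only $\nu$ must also
erase the cuts of $\mu$-typical sequences.

\section{Scaling of the cross entropy via bounded distortion}
\label{sec:scaling}

In this section the pairs are chosen arbitrarily.

\begin{theo}[Error after $N$ substitutions]\label{error}
If $\nu$ has bounded distortion and $\mu$ is dominated by $\nu$, then for
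every $N$
$$
\left|\frac{h_1(\mu_N\|\nu_N)}{\bZ_N^\mu}-h(\mu\|\nu)\right|
\le\frac1{\bZ_N^\mu}\sum_{u\in\A_N}\mu_N(u)\Delta(u)
\le\frac{\Delta}{\bZ_N^\mu}.
$$
\end{theo}

{\it Proof.} Write $f=f_N^\nu$. By Lemma \ref{split}(c), the event defining
$f(w)$ is a union of cylinders intersected with $X$. Hence $\mu_N$ is
dominated by $\nu_N$.

Let $\sP(w)$ be the set of pasts $y$ for which the junction of $yw$ is a cut
at time $N$. Let $\sF(w)$ be the set of futures $z$ for which the junction of
$wz$ is a cut at time $N$. By Lemma \ref{split}(b),
$$f(w)=\nu\big(\sP(w)\,w\,\sF(w)\big).$$

Take tokens with $\mu_N(u_1\dots u_{r+1})>0$, and put $u=u_r$, $\sP=\sP(u)$,
$\sF=\sF(u)$. Let $\sP'\subset\sP$ consist of the pasts whose parsing ends
with $u_1\dots u_{r-1}$, and $\sF'\subset\sF$ of the futures whose parsing
begins with $u_{r+1}$. By Lemma \ref{split}(a) and \eqref{cross},
\begin{equation}\label{step1}
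\frac{\nu_N(u_{r+1}|u_1\dots u_r)}{\nu_N(u_{r+1}|u_r)}
=\frac{\nu(\sP'u\sF')\,\nu(\sP u\sF)}{\nu(\sP'u\sF)\,\nu(\sP u\sF')}
\in\big[e^{-\Delta(u)},e^{\Delta(u)}\big].
\end{equation}

Next, let $w$ be the word spelled by $u_1\dots u_r$. Parts (a) and (b) of the
lemma give $\sP(w)=\sP(u_1)$ and $\sF(w)=\sF(u_r)$. We apply \eqref{cross}
with middle word $w$, and then with middle words $u_1$ and $u_r$:
$$
\nu(w)\ge f(w)\ge
e^{-\Delta}\frac{\nu(\sP(u_1)w)\,\nu(w\sF(u_r))}{\nu(w)}
\ge e^{-3\Delta}f(u_1)f(u_r)\,\nu(w).
$$
Since $\A_N$ is finite, $\log\nu_N(u_1\dots u_r)-\log\nu(w)$ is bounded,
uniformly in $r$ and in the tokens. Under $\mu(\,\cdot\,|\,0\in C_N)$ we have
$|w|/r\to\bZ_N^\mu$ almost surely, and $|w|/r\le2^N$. By \eqref{lower},
\eqref{smb} and bounded convergence,
$$
-\frac1rE_{\mu_N}\log\nu_N(u_1\dots u_r)\to\bZ_N^\mu\,h(\mu\|\nu).
$$
By the chain rule and \eqref{step1}, this limit differs from
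$h_1(\mu_N\|\nu_N)$ by at most $\sum_u\mu_N(u)\Delta(u)$. $\Box$

\vskip3pt
For 1-Markov $\nu$ the error is zero, in agreement with the preservation of
the Markov property \cite{G,bcg}. For order $r$, only tokens shorter than $r$
contribute. We now show that $\bZ_N^\nu$ cannot replace $\bZ_N^\mu$.

\vskip5pt\noindent
{\it Example 1: the condition $\bZ_N^\nu\to\infty$ does not imply
\eqref{formula}.}
Take any two sources and a letter $c$ with $\mu(c)<\eta<\nu(c)$. Call a word
\emph{rich} if the proportion of $c$ in it is at least $\eta$. At each step,
substitute a pair that is most frequent for $\nu$ among those spelling a rich
word.

In any stationary parsing the pairs cover each letter twice. As $\nu(c)>\eta$,
some rich pair always has positive $\nu$-frequency. If $\bZ_N^\nu$ were
bounded, this would hold for the limit parsing too, contradicting ($*$). Under
$\mu$, the tokens of length greater than one are all rich, so they cover at
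most a fraction $\mu(c)/\eta$ of the letters. Therefore
$$
\bZ_N^\nu\to\infty,\qquad \bZ_N^\mu\le\big(1-\mu(c)/\eta\big)^{-1}.
$$
This answers the second question of \cite{bccd}.

Now let $\A=\{0,1,2\}$, and let $P_\epsilon$ be the following transition
matrix. From any state, go to $2$ with probability $\epsilon$. Otherwise go to
$\{0,1\}$: uniformly from the state $2$, and keeping the current letter with
probability $3/4$ from the other two states. Let $\lambda_\epsilon$ be the
source whose even and odd subsequences are independent stationary chains with
this matrix. It is a Markov chain of order two with positive transition
probabilities. Take
$$\nu=\lambda_\epsilon,\qquad\mu=\lambda_{\epsilon^2},\qquad
c=2,\qquad\eta=\epsilon/2.$$
As $\epsilon\to0$,
$$
h(\mu\|\nu)=-\sum_{a,b}\mu(a)P_{\epsilon^2}(a,b)\log P_\epsilon(a,b)
\to\tfrac14\log4+\tfrac34\log\tfrac43<\log2.
$$
Under $\mu$ adjacent letters are independent, and tokens of length greater
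than one cover at most a fraction $2\epsilon$ of the letters. So
$f_N^\mu(a)\to1/2$ and $f_N^\mu(ab)\to1/4$ for $a,b\in\{0,1\}$, uniformly in
$N$. By \eqref{h1f},
$$
\frac{h_1(\mu_N\|\nu_N)}{\bZ_N^\mu}\ge\frac{h_1(\mu_N)}{\bZ_N^\mu}
\ge\sum_{a,b\in\{0,1\}}f_N^\mu(ab)\log\frac{f_N^\mu(a)}{f_N^\mu(ab)}
\to\log2,
$$
again uniformly in $N$. Hence \eqref{formula} fails for small $\epsilon$.

The gap in \cite{bccd} is in the last step of the proof. There, convergence of
cross entropies is inferred from convergence of the finite marginals of the
reference measures, which requires an interchange of two limits.

\vskip5pt\noindent
{\it Example 2: without bounded distortion, the divergence of both factors
does not imply \eqref{formula}.}
Let $\nu$ be a Markov chain of order two on $\{0,1,2\}$ whose only vanishing
transition probability is $\nu(2|11)$. Let $\mu$ be a source on $\{0,1\}$ with
$j\mu(1^j)\to\infty$. For instance, separate single zeros by independent runs
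of ones, with length $\ell$ having probability proportional to $\ell^{-5/2}$.
Then $h(\mu\|\nu)<\infty$.

We substitute only pairs that spell a word containing $0$, and we proceed in
stages. A stage begins by substituting a most frequent such pair for $\mu$,
and then one for $\nu$. By ($*$), both factors diverge. The stage continues
with $j$ rounds. A round substitutes all the pairs $(1,v)$, where $v$ is a
symbol that exists at the start of the round and begins with $1^i0$ for some
$i\ge0$.

Let $\ell$ be the largest length of a symbol before the rounds, and let $N$ be
the time at their end. We make three estimates.
\begin{itemize}
\item Before the rounds, the tokens $1$ followed by the letter $2$ have some
$\nu$-frequency $\phi$. It is positive, since they occur in the middle of long
words $1212\dots$ The rounds leave these tokens alone, so $f_N^\nu(1)\ge\phi$.
\item Since $112$ is forbidden, each round absorbs the last token of every
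maximal string of two or more tokens $1$. So $f_N^\nu(11)\le\nu(1^{j+2})$.
\item Every token of length greater than one contains $0$ and has length at
most $\ell+j$. So $f_N^\mu(11)\ge\mu(1^{2\ell+2j+2})$.
\end{itemize}
The term $u=v=1$ of \eqref{h1f} is therefore at least
$\mu(1^{2\ell+2j+2})\log(\phi/\nu(1^{j+2}))$. This diverges with $j$, because
$\nu(1^j)$ decays exponentially. Choosing $j$ large enough at each stage gives
$\limsup_Nh_1(\mu_N\|\nu_N)/\bZ_N^\mu=\infty$.

\section{Growth of the expanding factor via common cuts}\label{sec:growth}

From now on the pairs are chosen by the \emph{standard strategy for $\nu$}:
$a_tb_t$ is a most frequent pair of $\nu_{t-1}$. Occurrences may be counted
with or without overlaps, and ties are broken arbitrarily. Bounded distortion
is not assumed in this section.

\begin{theo}[Divergence for the second source]\label{growth}
Let $\mu$ and $\nu$ be sources, and use the standard strategy for $\nu$.
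\begin{enumerate}[(i)]
\item If $h(\mu)>0$ and $\sup_n-\frac1nE_\mu\log\nu(x_1^n)<\infty$, then
$\bZ_N^\mu\to\infty$.
\item Suppose that there are constants $\kappa,K\ge1$ such that
$\nu(w)\ge e^{-\kappa|w|}$ whenever $\mu(w)>0$, and
\begin{equation}\label{upper}
\mu(vw)\le K\mu(v)\mu(w)\qquad\text{for all words }v,w.
\end{equation}
Then $\bZ_N^\mu\ge c\,(\log N)^{1/4}$ for some $c>0$ and all $N\ge1$.
\end{enumerate}
\end{theo}

The second condition in (i) holds whenever $d(\mu\|\nu)$ is finite. Condition
\eqref{upper} holds for sources of bounded distortion. It also holds for every
stationary finite-state hidden Markov source, with $1/K$ the least positive
stationary probability of a hidden state.

Let $m_t$ be the largest value of $f_t^\nu(w)$ over the words with
$|\bG_tw|\ge2$. This is the largest frequency per letter of a pair of tokens.
It is non-increasing, because $f_t^\nu(w)$ and $|\bG_tw|$ are. A substitution
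replaces at least half of the occurrences of its pair, so with either way of
counting
\begin{equation}\label{greedy}
f_t^\nu(\alpha_t)\ge m_{t-1}/2 .
\end{equation}
Step $t$ lowers the density of cuts by $f_t^\nu(\alpha_t)$, and therefore
$m_N\le2/N$. We measure time by
$$\tau_t=-\log m_t,\qquad\text{so that}\quad\tau_N\ge\log(N/2).$$
The same clock is used in \cite{ac}. By \eqref{greedy} every $\alpha_t$
occurs, so these symbols spell different words. The \emph{birth time} of a
word is the $t$ for which $\alpha_t$ spells it, or $\infty$ if there is none.

The idea of the proof is as follows. A $\mu$-typical word whose length is a
small multiple of $\tau_N$ has $\nu$-probability much larger than $m_N$. In
some context it must therefore have almost no cuts. If it has many cuts in its
$\mu$-context, the disagreement between the two parsings has to travel from
the ends across the whole word. Such propagation is studied for fixed lists of
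substitutions in \cite{bm,ripple}. We use \eqref{greedy} to show that it can
be fast only through short tokens, or through words from a small list.

\subsection{Comparing two parsings of the same word}

Fix integers $2\le L\le k$ and a number $\delta>0$. For an integer
$\sigma\ge0$, let $s_\sigma$ be the first time $s$ with $\tau_s\ge\sigma$. Let
$D_\sigma$ be the event that $C_{s_\sigma}\cap[0,k]$ has three points in an
interval of length at most $L$. There are at most $k$ choices for the first
point and $2|\A|^L$ choices for the word between the first and the third.
Hence $\nu(D_\sigma)\le2k|\A|^Le^{-\sigma}$. The list
$$
\W_\sigma=\Big\{w\in\A^k:\
\nu\big(\{x_1^k=w\}\cap D_\sigma\big)\ge\tfrac12e^{-\sigma-\delta-1}\Big\}
$$
therefore satisfies
\begin{equation}\label{list}
|\W_\sigma|\le Q:=4k|\A|^Le^{\delta+1}.
\end{equation}

Given $x\in X$, $N$ and $n\ge2k$, let $c_0<c_1<\cdots$ be the points of
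$C_N(x)\cap[k,n-k]$. We call the intervals $[c_0,c_2],[c_2,c_4],\dots$ the
\emph{cells}. Each contains three cuts of $x$ at time $N$.

\begin{lem}[Classification of the cells]\label{cells}
Suppose that $\nu(x_1^n)>n^2m_N$. After discarding the cells longer than $L$
and at most $2+2\tau_N/\delta$ others, each remaining cell $I$ is of one of
two kinds.
\begin{itemize}
\item It is \emph{listed}: it has a \emph{window} $W$ with
$I\subset W\subset[0,n]$ and $|W|=k$, and an integer \emph{level}
$\sigma\in[0,\tau_N]$, such that $x_W\in\W_\sigma$.
\item It is \emph{active}: it has a \emph{witness}, an interval
$J\subset[0,n]$ with $|J|\le k$ which contains $I$ or is contained in $I$,
such that $x_J$ has a finite birth time.
\end{itemize}
These cells form a left group followed by a right group. From left to right,
levels and birth times are non-decreasing in the left group and non-increasing
in the right group. Two active cells of the same group have different
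witnesses. If their birth times are equal, the word between the two cells has
a period at most $k/2$.
\end{lem}

{\it Proof.} Consider the sequences that agree with $x$ on $[0,n]$. For fixed
$i<i'$ in $[0,n]$, those that at time $N$ have cuts at $i$, at $i'$ and
somewhere in between have $\nu$-measure at most $m_N$. There are at most $n^2$
choices of $(i,i')$. So some $x'\in X$ agrees with $x$ on $[0,n]$ and has at
most two cuts there at time $N$.

Let $H_t$ be the smallest interval, possibly empty, containing
$C_t(x)\cap C_t(x')\cap[0,n]$. These intervals decrease, and $H_0=[0,n]$. By
Lemma \ref{split}(a), at time $t$ the sequences $x$ and $x'$ have the same
cuts in $H_t$. Let $T(p)$ be the number of times $t\in\{0,\dots,N\}$ with
$p\in H_t$, so that $p\in H_t$ if and only if $t<T(p)$. The function $T$ is
non-decreasing up to a point of maximum $p^*$, and non-increasing afterwards.

The set $H_N\cup\{p^*\}$ is an interval with at most two points of $C_N(x)$.
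It thus contains no cell, and meets at most two. We discard these, and the
cells longer than $L$. The two groups are formed by the cells on the two sides
of $p^*$. For each such cell $I$ put
$$s=\min_IT-1,\qquad t=\max_IT\le N,$$
so that $I\subset H_s$ and $I\cap H_t=\emptyset$. The function
$p\mapsto\tau_{T(p)-1}$ has total variation at most $2\tau_N$. After
discarding at most $2\tau_N/\delta$ more cells, we may therefore assume that
\begin{equation}\label{fast}
\tau_{t-1}-\tau_s\le\delta .
\end{equation}

\emph{Case 1: $C_s(x)\cap I\ne C_t(x)\cap I$.} The ends of $I$ are cuts of $x$
up to time $N$. So some step $\theta\in(s,t]$ creates a token of $x$ on an
interval $J\subset I$. The cell is active, with birth time $\theta$.

\emph{Case 2: $C_s(x)\cap I=C_t(x)\cap I$.} Then
$$C_t(x')\cap I\subset C_s(x')\cap I=C_s(x)\cap I=C_t(x)\cap I.$$
Since $I$ contains no common cut at time $t$, it contains no cut of $x'$. So
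$I$ lies inside a token of $x'$, which occupies an interval $J$. This token is
$\alpha_\theta$ for some $\theta\in(s,t]$, because at time $s$ there were cuts
inside it. If $|J|\le k$, then $J\subset[0,n]$ and $x_J=x'_J$, and the cell is
active with birth time $\theta$.

If $|J|>k$, choose $W$ of length $k$ with $I\subset W\subset J$. Then
$W\subset[0,n]$. Put $\sigma=\lfloor\tau_s\rfloor$, so that $s_\sigma\le s$.
Any sequence that has the token $\alpha_\theta$ on $J$ at time $\theta$
carries the word $x_W$ on $W$. By Lemma \ref{split}(a), it also has the same
cuts as $x'$ in $J$ at time $s$, and at least three of them lie in $I$. By
stationarity, \eqref{greedy} and \eqref{fast}, the probability that defines
membership of $x_W$ in $\W_\sigma$ is at least
$$
f_\theta^\nu(\alpha_\theta)\ge\tfrac12m_{t-1}
\ge\tfrac12e^{-\tau_s-\delta}\ge\tfrac12e^{-\sigma-\delta-1}.
$$
So the cell is listed.

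The levels are monotone in each group because $T$ is. Now let $I,I'$ be active
cells of the same group, with $I'$ closer to $p^*$, and mark the data of $I'$
with primes. Then
$$\theta\le t\le s'+1\le\theta',$$
which gives the monotonicity of the birth times.

Suppose that $\theta=\theta'$. Then $T=\theta$ on the closed gap between the
two cells. At time $\theta-1$ the two parsings agree on the gap, and step
$\theta$ erases each cut of the gap in $x$ or in $x'$. A token of the gap must
then be $b_\theta$, since its left end is erased, and also $a_\theta$, since
its right end is erased. If the gap is not empty, it thus carries a power of
$a_\theta=b_\theta$, whose length is at most $k/2$.

Finally, suppose that $I$ and $I'$ had the same witness $J$. Cells share at
most an endpoint, so both would fall under Case 2. We would also have
$\theta=\theta'$, hence $s'=\theta-1$. At time $\theta-1$ the sequence $x'$
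would then have at least three cuts inside $J$. This is impossible, because
$\alpha_\theta$ is formed from two tokens. $\Box$

\subsection{Proof of Theorem \ref{growth}(i)}

We show that if $\bZ_N^\mu$ is bounded, then listed cells cover almost all of
a typical word, which forces $h(\mu)=0$. The final step is a covering and
counting argument of the kind used in \cite{ow,shields}.

Choose $\kappa\ge1$ with $-E_\mu\log\nu(x_1^n)\le\kappa n$ for all $n$, and
put
\begin{equation}\label{n}
n=\lfloor\tau_N/(3\kappa)\rfloor.
\end{equation}
For large $N$ we have $\tau_N\le4\kappa n$. By Markov's inequality, with
$\mu$-probability at least $1/2$,
$$\nu(x_1^n)\ge e^{-2\kappa n}>n^2e^{-3\kappa n}\ge n^2m_N,$$
and then Lemma \ref{cells} applies.

Suppose that $\bZ_N^\mu$ is bounded, and fix $\epsilon>0$. Choose $L$ so large
that, with probability greater than $1-\epsilon$, each of $[-L/2,0]$ and
$[1,L/2]$ contains two points of $C_\infty$. Put $\delta=8\kappa L/\epsilon$
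and fix any $k\ge L$. We bound the number of letters of $x_1^n$ outside listed
cells, as $N\to\infty$.
\begin{itemize}
\item By the ergodic theorem, almost surely for large $N$, all but
$\epsilon n$ letters lie in cells of length at most $L$.
\item The other discarded cells cover at most
$L(2+2\tau_N/\delta)\le2L+\epsilon n$ letters.
\item Let $\rho_n$ be the largest length of a subword of $x_1^n$ with a period
at most $k/2$. The active cells of one group with a given birth time cover at
most $\rho_n+2L$ letters, and at most $2|\A|^k$ birth times are possible. As
$\mu$ is non-periodic, the probability that $x_1^\ell$ has a period at most
$k/2$ tends to zero as $\ell\to\infty$. The ergodic theorem then gives
$\rho_n=o(n)$ almost surely. So active cells cover $o(n)$ letters.
\end{itemize}
Hence, for large $N$ and with probability at least $1/3$, the windows of the
listed cells cover all but $3\epsilon n$ letters.

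Let us count the words $x_1^n$ for which this happens. Select a minimal family
of listed cells whose windows cover the same letters. No letter lies in three
of the selected windows, so there are at most $r=\lfloor2n/k\rfloor$ of them.
The word is determined by the left ends of the selected cells, the position of
each window relative to its cell, the levels, the contents of the windows and
the uncovered letters. The levels form two monotone sequences with values in a
set of size $M=\lfloor\tau_N\rfloor+1$. By \eqref{list}, the number of words
is at most
$$
\binom{n+r}{r}\,k^r\,\binom{M+r}{r}^{2}\,Q^r\,|\A|^{3\epsilon n}
\le\exp\Big(3\epsilon n\log|\A|+B\,n\,\frac{\log k}{k}\Big),
$$
where $B$ does not depend on $k$ or $n$. These words have total probability at
least $1/3$, so the Shannon-McMillan theorem gives
$$h(\mu)\le3\epsilon\log|\A|+B\,\frac{\log k}{k}.$$
Letting $k\to\infty$ and then $\epsilon\to0$ gives $h(\mu)=0$, a
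contradiction. $\Box$

\subsection{Proof of Theorem \ref{growth}(ii)}

Since $\mu$ is non-periodic, $\max_{|w|=\ell}\mu(w)\to0$ as $\ell\to\infty$.
By \eqref{upper}, $K$ times this maximum is submultiplicative in $\ell$. Hence
$\mu(w)\le K'e^{-\gamma|w|}$ for some $K'$ and some $0<\gamma\le\log|\A|$.

Take $N$ large and $n$ as in \eqref{n}. The hypothesis of Lemma \ref{cells}
now holds $\mu$-almost surely. Choose
$$
k=\lfloor n^{1/4}\rfloor,\qquad
L=\Big\lfloor\frac{\gamma k}{4\log|\A|}\Big\rfloor,\qquad
\delta=\frac{\gamma k}4,
$$
so that $Q\le4ek\,e^{\gamma k/2}$.

Call $x$ \emph{good} if no subword of $x_1^n$ of length $k$ belongs to
$\bigcup_{\sigma\le\tau_N}\W_\sigma$ or has a period at most $k/2$. A word of
period $d$ is determined by its first $d$ letters. So, by \eqref{upper}, the
words of length $k$ with a given period $d\le k/2$ have total probability at
most $KK'e^{-\gamma k/2}$. It follows that
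$$
\mu(x\text{ is not good})
\le n(\tau_N+1)QK'e^{-\gamma k}+nkKK'e^{-\gamma k/2}=o(1/n).
$$
A good $x$ has no listed cells. Moreover, two of its active cells that belong
to the same group and are at distance at least $k$ have different birth times.

To count the active cells, we combine a random thinning with the classical
first moment bound for increasing subsequences \cite{hamm}. We treat the left
group; the right group is symmetric. For an integer $0\le j<n/k$, the
\emph{candidates at site $j$} are the $k^2$ intervals with left end in
$[jk,(j+1)k)$ and length between $1$ and $k$. They lie in the block
$[jk,(j+2)k]$. Let $g_j$ be the number of candidates at site $j$ that are
witnesses for the left group. The corresponding cells lie in
$[(j-1)k,(j+3)k]$, so $g_j\le2k$.

Restrict $j$ to one residue class modulo $5$. The blocks are then disjoint,
and cells belonging to different sites are at distance at least $k$. For good
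$x$, the birth times of the witnesses therefore increase strictly from site to
site.

Keep each candidate with probability $1/k$, independently of the others and of
$x$. A \emph{chain} is a sequence of kept candidates whose sites and birth
times both increase strictly. Let $\Lambda$ be the largest length of a chain.
At site $j$ some witness is kept with probability
$1-(1-1/k)^{g_j}\ge g_j/(3k)$. Hence, for good $x$,
\begin{equation}\label{thin}
\sum_jg_j\le3k\,E(\Lambda\,|\,x).
\end{equation}

By \eqref{upper}, the joint law of the words on any $p$ of the blocks is at
most $K^p$ times the product of their laws. Under the product law, choose one
candidate uniformly at random at each of these sites. The birth times are then
independent and identically distributed, so they increase strictly with
probability at most $1/p!$. There are at most $n/k$ sites, and thus
$$
\Pr(\Lambda\ge p)\le\frac{(n/k)^p}{p!}\cdot k^{2p}\cdot k^{-p}\cdot
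\frac{K^p}{p!}\le\Big(\frac{e^2Kn}{p^2}\Big)^p.
$$
This gives $E\Lambda=O(\sqrt n)$. We sum \eqref{thin} over the five classes
and the two groups. Since witnesses within a group are distinct, the expected
number of active cells on the good event is $O(k\sqrt n)$.

The number of cuts in $[0,n]$ is at most $2k+2$ plus twice the number of
cells, and at most $n/L$ cells are longer than $L$. Therefore
$$
\frac{n+1}{\bZ_N^\mu}=E_\mu\big|C_N\cap[0,n]\big|
=O\Big(k+\frac nL+\frac{\tau_N}\delta+k\sqrt n\Big)=O(n^{3/4}).
$$
As $\tau_N\ge\log(N/2)$, this proves the claim for large $N$. The remaining
values of $N$ are covered by decreasing $c$. $\Box$

\vskip5pt\noindent
{\it Example 3: at zero entropy, the standard strategy may never act on
$\mu$.}
Fix a left-infinite binary word $\dots s_2s_1$, and put $q=2/5$. Let $\nu$ be
the stationary concatenation of independent cycles $b\,s_r\dots s_1\#$. Here
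$\#$ is a new letter, $b$ is uniform among three further new letters, and $r$
is independent of $b$ with $\Pr(r\ge j)=q^j$. Put $w_j=s_j\dots s_1\#$.

We claim that at each time there is a $j$ with the following property. Every
cycle with $r\ge j$ ends with the token $w_j$, preceded by $r-j$ one-letter
tokens, and there are no other one-letter binary tokens. This holds initially
with $j=0$. Assume it at some time, and consider the pairs that involve $w_j$
or a one-letter binary token. Their frequencies per cycle are as follows.
\begin{itemize}
\item The pair $(s_{j+1},w_j)$ has frequency $q^{j+1}$.
\item The pairs of two binary letters have total frequency
$\sum_{i\ge j+2}q^i=\frac23q^{j+1}$.
\item Any other such pair fixes the letter $b$ of a cycle with $r\ge j$, or
that of the following cycle. Its frequency is at most $q^j/3<q^{j+1}$.
\end{itemize}
So the next step either substitutes $(s_{j+1},w_j)$, and the property holds
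with $j+1$, or leaves all these tokens alone. This proves the claim.

In particular two binary letters are never joined, and $\bZ_N^\mu=1$ for every
$\mu$ carried by binary sequences. Two choices give a finite relative entropy.
If all $s_i=1$, then $\nu$ is a 1-Markov chain, and the point mass $\mu$ on
the constant sequence of ones has $d(\mu\|\nu)=-\log q$. For a non-periodic
example, let $\mu$ be the invariant measure of the Fibonacci subshift, and let
$\dots s_2s_1$ be the past of one of its points. By linear recurrence
\cite{dhs}, there is an integer $R$ such that every word of length $n$ of this
subshift occurs in $s_{Rn}\dots s_1$. Its $\nu$-probability is therefore at
least a constant times $q^{Rn}$.

\section{The convergence}\label{sec:convergence}

For reference sources of bounded distortion, the assumption of positive
entropy can be removed, and we obtain our main result.

\begin{theo}[Cross entropy and KL divergence via the standard strategy]
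\label{main}
Let $\mu$ and $\nu$ be non-periodic ergodic sources. Assume that $\nu$ has
bounded distortion and that $\mu$ is dominated by $\nu$. With the standard
strategy for $\nu$, we have $\bZ_N^\mu\to\infty$ and
$$
h(\mu\|\nu)=\lim_{N\to\infty}\frac{h_1(\mu_N\|\nu_N)}{\bZ_N^\mu},\qquad
d(\mu\|\nu)=\lim_{N\to\infty}\frac{d_1(\mu_N\|\nu_N)}{\bZ_N^\mu}.
$$
If $\mu$ satisfies \eqref{upper}, in particular if it is a finite-state hidden
Markov source, the error in the first limit is $O((\log N)^{-1/4})$. If $\mu$
has bounded distortion, the same bound holds for both limits.
\end{theo}

{\it Proof.} Suppose that $\bZ_N^\mu$ is bounded. We construct a source of
positive entropy with the same property.

Take a $\mu$-typical $x\in X$. All its subwords have positive
$\nu$-probability, and some word $u$ is a token of its limit parsing
infinitely often in both directions. Break the limit parsing into strings of
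tokens just before each token $u$. Since $x$ is not periodic, two of these
strings, say $U$ and $V$, are different. Each has $u$ in its first position
and nowhere else, so $UV\ne VU$.

In a finite concatenation of copies of $U$ and $V$, every pair of adjacent
tokens occurs in the limit parsing of $x$. For all large $N$, each of these
finitely many pairs is the image under $\bG_N$ of the word it spells, by Lemma
\ref{split}(a). By Lemma \ref{split}(b) and induction, the same is true of the
whole concatenation. In particular, $UV$ and $VU$ spell different words, which
have the same length $\ell$.

Let $\mu'$ be the source obtained by concatenating these two words according
to fair coin tosses, with a uniformly random phase. It is ergodic, with
entropy $(\log2)/\ell>0$. All its pairs of adjacent letters occur in $x$, so
\eqref{lower} gives $-E_{\mu'}\log\nu(x_1^n)\le\kappa n$. By Lemma
\ref{split}(c), the junctions of the concatenation are almost surely cuts at
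all times, so $\bZ_N^{\mu'}\le\ell$. This contradicts Theorem
\ref{growth}(i).

Hence $\bZ_N^\mu\to\infty$. The first limit follows from Theorem \ref{error},
and the second by subtracting the limit in Theorem \ref{bcgth}. Under
\eqref{upper}, inequality \eqref{lower} lets us apply Theorem
\ref{growth}(ii), and Theorem \ref{error} gives the rate. If $\mu$ has bounded
distortion, it satisfies \eqref{upper}. Theorem \ref{error} for the pair
$(\mu,\mu)$ then bounds $|h_1(\mu_N)/\bZ_N^\mu-h(\mu)|$ at the same rate.
$\Box$

\section{Conclusions and remarks}\label{sec:conclusions}

For a reference source of bounded distortion, the accuracy of NSRPS is
controlled by the length of the tokens under $\mu$. An arbitrary strategy can
compress $\nu$ indefinitely and leave $\mu$ almost untouched, as in Example 1.
The standard strategy, which is the one used in the experiments of
\cite{bccd}, cannot do so when $\mu$ has positive entropy and finite relative
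entropy.

We do not expect the exponent $1/4$ to be optimal. The identity
$h(\mu_N)=\bZ_N^\mu h(\mu)$ of \cite{bcg} gives
$\bZ_N^\mu\le\log(N+|\A|)/h(\mu)$ for every strategy. So, under the hypotheses
of Theorem \ref{growth}(ii), the growth lies between $(\log N)^{1/4}$ and
$\log N$. The order $\log N$ is reached if the pairs are chosen by the
standard strategy for $\mu$ instead of $\nu$. Every pair then has
$\mu$-frequency at most $2/N$, and separating the pairs longer than $L$ gives
$$\frac1{\bZ_N^\mu}\le\frac{4|\A|^L}{N}+\frac2L .$$
With $L=\lfloor\log N/(2\log|\A|)\rfloor$, the error in Theorem \ref{error}
becomes $O(1/\log N)$.

Two further problems remain open. Markov chains with forbidden words that are
not implied by their forbidden pairs do not have bounded distortion. Example 2
shows that \eqref{formula} can fail for them along some strategies, and we do
not know what happens along the standard one. Finally, our results concern the
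exact laws of the sources, as do those of \cite{bcg,bccd}. An estimator based
on finite samples would also need a rule for choosing $N$ from the sample
size.

\end{document}
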